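# Convex Elicitation Without Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Finocchiaro and Frongillo showed that a continuous real-valued property over finitely many outcomes is elicited by a convex loss, provided it has a sufficiently smooth oriented identification function. Their proof, like later proofs of related results, finds a weight function by solving a system of differential inequalities. We give a short proof that takes no derivatives. It compares the identification function at two reports, and multiplies the resulting ratios along partitions. The proof gives a formula for the weight, and shows that the smoothness assumption is unnecessary.

## 1 Introduction

A loss function *elicits* a statistic, or property, if the true value of the statistic is the unique minimizer of the expected loss. Since this minimization must be carried out in practice, one would like the loss to be convex.

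The usual way to build a loss starts from an *identification function* $V(r,y)$, whose expectation tells whether the report $r$ is too high or too low. One multiplies $V$ by a positive weight $\lambda(r)$ and integrates in $r$ [6, 7, 9]. The result is convex if $\lambda(r)V(r,y)$ is nondecreasing in $r$ for each outcome $y$, and the difficulty is to find one weight that serves all outcomes. Finocchiaro and Frongillo [2] do so by placing $(\log\lambda)'$ between two envelopes of logarithmic derivatives. Much of their proof goes into controlling these envelopes where $V$ vanishes or fails to be differentiable.

In this paper we work with the ratios $\lambda(s)/\lambda(r)$ instead. For two reports $r<s$, a two-point distribution shows that a suitable ratio exists. The construction that defines arc length, a supremum over partitions, then makes these ratios consistent with each other. Zeros and nonsmooth points of $V$ need no separate analysis, and no result from the elicitation literature is used.

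We recall the setting and earlier proofs (§ 2), derive the theorem from the existence of a weight (§ 3), and construct the weight (§ 4). This completes the proof. Examples (§ 5) and open directions (§ 6) follow, and the Appendix contains two optional complements.

**Notation.** The outcome set $\mathcal Y$ is finite, $\Delta(\mathcal Y)$ is the set of distributions on it, and $\delta_y$ is the point mass at $y$. We write $V_r$ for the vector $(V(r,y))_{y\in\mathcal Y}$, so that $p\cdot V_r=\mathbb E_{Y\sim p}V(r,Y)$. Vectors are compared coordinatewise. In expectations, $0\cdot\infty=0$.

## 2 Setting and Background

We use the definitions of [2]. A *property* is a map $\Gamma:\Delta(\mathcal Y)\to\mathbb R$, and its range $\mathcal R$ is the set of reports. When $\Gamma$ is continuous, $\mathcal R$ is a compact interval $[a,b]$, with interior $\mathring{\mathcal R}=(a,b)$.

**Definition 1.** A loss $L:\mathcal R\times\mathcal Y\to\mathbb R\cup\{\infty\}$ *elicits* $\Gamma$ if, for each $p$, the unique minimizer of $r\mapsto\mathbb E_{Y\sim p}L(r,Y)$ is $\Gamma(p)$. The property is *convex elicitable* if it is elicited by a loss with every $L(\cdot,y)$ convex.

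**Definition 2.** A function $V:\mathcal R\times\mathcal Y\to\mathbb R$ is an *oriented identification function* for $\Gamma$ if

$$\operatorname{sign}(p\cdot V_r)=\operatorname{sign}(r-\Gamma(p))\qquad\text{for all } r\in\mathring{\mathcal R},\ p\in\Delta(\mathcal Y).\tag{1}$$

### 2.1 Relevant prior work

Identification functions, and losses obtained as their weighted integrals, go back to Osband [7]. The theory for continuous real properties was developed by Lambert [6] and Steinwart et al. [9]. The result we reprove is the following.

**Theorem 1** (Finocchiaro and Frongillo [2, Theorem 2]). *Let $\Gamma:\Delta(\mathcal Y)\to\mathcal R$ be continuous and constant on no nonempty open set, with a bounded oriented identification function $V$. Suppose that on $\mathring{\mathcal R}$ each $V(\cdot,y)$ is continuous, is continuously differentiable off a finite set, and has nonnegative derivative, where defined, near any zero. Then $\Gamma$ is convex elicitable.*

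Two later results construct the same kind of weight in other fields. Kolotilin, Corrao, and Wolitzky [5, Lemma 4] do so for smooth marginal utilities in Bayesian persuasion. Barczy and Páles [1, Theorems 2.1 and 2.2], motivated by work of Daróczy and Páles, do so for $\psi$-estimators on an arbitrary outcome set.

The argument of [1] is the simplest earlier one we know. It differentiates a monotone ratio, forms a single envelope of logarithmic derivatives, and uses semicontinuity to show that this envelope is measurable and locally bounded. It then integrates the envelope, and recovers monotonicity on each side of a zero through absolute continuity. It requires each $V(\cdot,y)$ to be continuously differentiable away from its zero, so as stated it does not cover the exceptional points in Theorem 1. Our proof needs none of these analytic steps.

Our ingredients do have precedents. The inequality behind Lemma 1 below is the signed-ratio monotonicity of Quah and Strulovici [8]. It also appears as Condition 3 of [2], where it is likewise derived from two-point distributions. Successive rescaling at finitely many reports occurs in [2, Proposition 1], and in the study of one-dimensional embeddings of finite properties [3]. The supremum over partitions is Jordan's construction of total variation [4]. Our contribution is to observe that these ideas suffice, and can replace the differential inequalities altogether.

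## 3 Main Result

The proof rests on one proposition, which we prove in § 4.

**Proposition 1.** *Let $V$ be an oriented identification function for a continuous, nonconstant property. Then there is a weight $\lambda:\mathring{\mathcal R}\to(0,\infty)$ such that $\lambda(r)V_r\le\lambda(s)V_s$ whenever $r<s$.*

Integrating gives Theorem 1, with no boundedness, continuity, or differentiability assumed of $V$.

**Theorem 2.** *Every continuous property $\Gamma:\Delta(\mathcal Y)\to\mathcal R$ with an oriented identification function is convex elicitable.*

*Proof.* A constant property is elicited by the zero loss, so let $\mathcal R=[a,b]$ with $a<b$. Take $\lambda$ from Proposition 1, fix $r_0\in(a,b)$, and put

$$L(r,y)=\int_{r_0}^r\lambda(t)V(t,y)\,dt,\qquad r\in(a,b).\tag{2}$$

The integrand is nondecreasing, so the Riemann integral exists and $L(\cdot,y)$ is convex. A convex function on a bounded open interval has limits in $\mathbb R\cup\{\infty\}$ at both ends. We take these as $L(a,y)$ and $L(b,y)$, which preserves convexity.

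For any $p$, the expected loss equals $\int_{r_0}^r\lambda(t)\,(p\cdot V_t)\,dt$ on $(a,b)$, and equals the limits of this expression at $a$ and $b$. By (1), the integrand is negative for $t<\Gamma(p)$ and positive for $t>\Gamma(p)$. The expected loss therefore strictly decreases on $[a,\Gamma(p)]$ and strictly increases on $[\Gamma(p),b]$. Its unique minimizer is $\Gamma(p)$. $\square$

We can consequently drop the differentiability assumptions from the following equivalences, which are part of [2, Corollary 2].

**Corollary 1.** *Let $\Gamma:\Delta(\mathcal Y)\to\mathcal R$ be continuous and constant on no nonempty open set. The following are equivalent: (i) $\Gamma$ has convex level sets; (ii) $\Gamma$ is convex elicitable; (iii) $\Gamma$ is elicitable.*

*Proof.* Lambert [6] shows that such a property has an oriented identification function if its level sets are convex (see the statement in [2, Theorem 1]). Thus (i) implies (ii) by Theorem 2. Clearly (ii) implies (iii). Finally, (iii) implies (i) because a report that is optimal under two distributions is optimal under their mixtures. $\square$

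## 4 Proof and Intuition

All reports in this section lie in $(a,b)$. We use two immediate consequences of (1).

- Each $V_r$ has a positive coordinate and a negative coordinate, because $\Gamma$ takes values on both sides of $r$.
- If $r<s$ and $V(r,y)>0$, then $V(s,y)>0$, because $\Gamma(\delta_y)<r<s$.

**Two report case.** For $r<s$, we may therefore define the positive number

$$m(r,s)=\max_{y:\,V(r,y)>0}\frac{V(r,y)}{V(s,y)}.\tag{3}$$

This factor is chosen to handle the positive coordinates of $V_r$. It turns out to handle the others as well.

**Lemma 1.** *For $r<s$, the number $m(r,s)$ is the least $c$ such that $V_r\le cV_s$.*

*Proof.* Write $m=m(r,s)$, and let $z$ attain the maximum in (3). Coordinate $z$ rules out every $c<m$. If $V(r,y)>0$, then $V(r,y)\le mV(s,y)$ by definition.

If $V(r,y)\le0$, put $\theta=-V(r,y)/V(r,z)\ge0$ and $p=(\delta_y+\theta\delta_z)/(1+\theta)$. Then $p\cdot V_r=0$, so (1) gives $\Gamma(p)=r<s$, and hence $p\cdot V_s>0$. Thus

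$$mV(s,y)>-\theta\,mV(s,z)=-\theta\,V(r,z)=V(r,y).\qquad\square$$

**General case.** On a finite set of reports, we obtain a weight by multiplying the factors $m$ between consecutive reports. On the whole interval, we take the supremum of such products.

*Proof of Proposition 1.* Let $M(r,r)=1$, and for $r<s$ let

$$M(r,s)=\sup\Big\{\prod_{i=1}^k m(t_{i-1},t_i)\;:\;k\ge1,\ r=t_0<t_1<\dots<t_k=s\Big\}.\tag{4}$$

By repeated use of Lemma 1, each product $c$ in (4) satisfies $V_r\le cV_s$. As $V_s$ has a negative coordinate, this inequality bounds $c$ from above. Hence $0<M(r,s)<\infty$, and passing to the supremum gives

$$V_r\le M(r,s)\,V_s.\tag{5}$$

For $r<s<t$ we have $V_r\le m(r,s)m(s,t)V_t$, so $m(r,t)\le m(r,s)m(s,t)$ by the minimality in Lemma 1. Inserting a point into a partition therefore never lowers its product. In computing $M(r,t)$ we may thus restrict to partitions containing $s$, which gives

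$$M(r,t)=M(r,s)\,M(s,t).\tag{6}$$

Fix $r_0$, and set $\lambda(r)=M(r_0,r)$ for $r\ge r_0$ and $\lambda(r)=1/M(r,r_0)$ for $r<r_0$. By (6), we have $\lambda(s)=\lambda(r)M(r,s)$ for all $r<s$. Multiplying (5) by $\lambda(r)$ gives $\lambda(r)V_r\le\lambda(s)V_s$. $\square$

**Why smoothness is not needed.** Earlier constructions write $\lambda=\exp\int h$, and use regularity of $V$ to define $h$ and show that it is integrable. Here the only convergence question is whether (4) is finite. A single negative coordinate bounds all the products at once, however irregular $V$ may be between $r$ and $s$.

## 5 Examples

When one outcome $z$ attains the maximum in (3) for all $r<s$, the products telescope and $\lambda$ is proportional to $1/V(\cdot,z)$. This happens in both examples below.

**1. The mean, with a rough identification function.** Let $\mathcal Y=\{0,1\}$ and $V(r,y)=w(r)(r-y)$, where $w$ is any positive function, measurable or not. On $(0,1)$ only the outcome $0$ has $V>0$, so we may take $\lambda(r)=1/(rw(r))$. Up to terms not depending on $r$, formula (2) gives the Poisson loss $r-y\log r$.

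**2. A quadratic property.** Consider the identification function of [2, § 5],

$$V(r,1)=r-1,\qquad V(r,2)=q(r):=\tfrac12+r-r^2,\qquad V(r,3)=r,$$

on $\mathring{\mathcal R}=\big(\tfrac{1-\sqrt3}{2},1\big)$. Here $q>0$ and $r/q(r)$ is increasing, so outcome $2$ always attains the maximum, and we may take $\lambda=1/q$. As a check, the three functions $V(\cdot,y)/q$ have derivatives

$$\frac{(r-1)^2+\frac12}{q(r)^2},\qquad 0,\qquad \frac{r^2+\frac12}{q(r)^2},$$

all of which are nonnegative.

## 6 Conclusion and future work

For a continuous property over finitely many outcomes, convex elicitability follows from the sign condition (1) alone. This removes the smoothness assumption that [2] proposed relaxing. We close with two further directions raised there.

**Stronger convexity.** Theorem 1 asserts only convexity, but the construction in [2] is designed to give strictly convex losses. Under the same hypotheses, so does the sum of our weight and its mirror image (Proposition 2 in the Appendix). We do not address which properties admit strongly convex losses.

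**Infinite outcomes.** The proof extends to arbitrary outcome spaces when the admissible distributions include the point masses (Proposition 3 in the Appendix). This does not cover quantiles, whose usual identification functions violate (1) at point masses. A common treatment would be of interest.

## A Two Complements

Neither result below is used in the proof of Theorem 2.

**Proposition 2.** *In Proposition 1, suppose each $V(\cdot,y)$ is continuously differentiable off a finite set. Then some positive weight makes every $V(\cdot,y)$ strictly increasing on $\mathring{\mathcal R}$, so that the corresponding loss (2) is strictly convex there.*

*Proof.* Let $\lambda$ be the weight from § 4. We first show that no $\lambda V(\cdot,y)$ equals a negative constant on an open interval $J$. Suppose one does. Each coordinate of $V$ has at most one zero, so after shrinking $J$ we may assume that all coordinates are continuously differentiable and nonzero on $J$.

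For the outcomes $z$ with $V(\cdot,z)>0$ on $J$, put $h_z=-(\log V(\cdot,z))'$, and let $h=\max_z h_z$. For $r<s$ in $J$ we have $\log m(r,s)=\max_z\int_r^s h_z\le\int_r^s h$. By (4),

$$\max_z\int_r^s h_z\;\le\;\log\lambda(s)-\log\lambda(r)\;\le\;\int_r^s h.$$

Dividing by $s-r$ and letting either endpoint tend to the other gives $(\log\lambda)'=h$ on $J$.

The finitely many relatively closed sets $\{h=h_z\}$ cover $J$, so one of them contains an open interval. There $\lambda V(\cdot,z)$ is a positive constant. A fixed mixture $p$ of $\delta_y$ and $\delta_z$ then has $p\cdot V_r=0$ throughout that interval, contradicting (1).

Now apply the same construction to $-\Gamma$, with oriented identification function $-V(-r,y)$, and reflect back. This gives a weight $\mu$ such that each $\mu V(\cdot,y)$ is nondecreasing and equals a positive constant on no open interval.

If $(\lambda+\mu)V(\cdot,y)$ were constant on an open interval, both of its nondecreasing summands would be constant there. Then $V(\cdot,y)$ could be neither negative nor positive on that interval, although it has at most one zero. Hence $\lambda+\mu$ is the required weight. $\square$

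The function $h$ above is the lower envelope $\underline m$ of [2]. On the same intervals, $(\log\mu)'$ is the upper envelope, which is the choice made in [1].

**Proposition 3.** *Let $\mathcal P$ be a convex set of probability measures on a measurable space $\mathcal Y$, containing all point masses, and let $\Gamma$ map $\mathcal P$ onto an interval $\mathcal R$. Suppose that for all $r\in\mathring{\mathcal R}$ and $p\in\mathcal P$, the function $V(r,\cdot)$ is $p$-integrable and its expectation has the sign of $r-\Gamma(p)$. Then $\Gamma$ is convex elicitable on $\mathcal P$.*

*Proof.* We may assume that $\Gamma$ is nonconstant. The two observations opening § 4 still hold. Replace the maximum in (3) by a supremum.

For any ratio $c=V(r,z)/V(s,z)$ in (3), the calculation in Lemma 1 gives $V(r,y)\le cV(s,y)$ whenever $V(r,y)\le0$. Choosing $y$ with $V(s,y)<0$, and hence $V(r,y)<0$, bounds these ratios from above. Passing to the supremum proves Lemma 1, and the proof of Proposition 1 is unchanged.

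Put $W=\lambda V$, and define $L$ by (2) on $\mathring{\mathcal R}$ and by limits at any endpoints belonging to $\mathcal R$. For interior $r$, the function $L(r,\cdot)$ is a pointwise limit of Riemann sums, all dominated by $|r-r_0|\,\big(|W(r_0,\cdot)|+|W(r,\cdot)|\big)$. It is therefore measurable, and expectation commutes with the integral in (2).

Finally, $L(r,y)-(r-r_0)W(r_0,y)$ is nonnegative, and is nondecreasing as $r$ moves away from $r_0$. By monotone convergence, expectation also commutes with the endpoint limits. The sign argument in the proof of Theorem 2 now applies. $\square$
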